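# Convergence of a Splitting Algorithm under Arbitrary Evaluation Errors in Fewer than Half of Its Rounds

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the problem of finding a fixed point of a non-expansive mapping that is also a zero of the sum of a monotone Lipschitz mapping and a maximally monotone mapping, assuming that such a point exists. Every evaluation of the mappings may be erroneous, while arithmetic and storage are reliable. An anchored splitting algorithm with backtracking is shown to converge strongly whenever the rounds whose error exceeds a prescribed null sequence have upper density below $1/2$. The errors in these rounds are unrestricted. Neither the bound $1/2$ nor the prescribed sequence can be dispensed with. If it is known that at most $m$ of $n\ge 2m+2$ rounds are inexact, we obtain a residual of order $(n-2m)^{-1/2}$, and of order $(n-2m)^{-1}$ without the fixed-point constraint. Both orders are optimal for deterministic methods in infinite dimension. For a single non-expansive mapping, the optimal worst-case residual is determined exactly.

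**Keywords:** computational errors; forward-backward-forward splitting; maximally monotone operator; non-expansive mapping; strong convergence

**MSC:** 47H05; 47H09; 47J25; 65K15

## 1. Introduction—Preliminaries

Throughout, $H$ is a real Hilbert space, $I$ is its identity, and $P$ is the metric projection onto a non-empty closed convex set $C\subset H$. A mapping $A:C\to H$ is *monotone* if $\langle Ax-Ay,x-y\rangle\ge0$ for all $x,y\in C$, and *$L$-Lipschitz* if $\|Ax-Ay\|\le L\|x-y\|$. A $1$-Lipschitz mapping is called *non-expansive*.

A set-valued mapping $B:H\rightrightarrows H$ is monotone if $\langle u-v,x-y\rangle\ge 0$ whenever $u\in Bx$ and $v\in By$. It is *maximally monotone* if it has no proper monotone extension. By Minty's theorem, a monotone $B$ is maximal exactly when $I+rB$ is onto for some, or equivalently all, $r>0$. The resolvents $(I+rB)^{-1}$ of such mappings are precisely the mappings $(I+U)/2$ with $U:H\to H$ non-expansive; see [1].

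Our standing hypothesis is the following.

**(H)** $A:C\to H$ is monotone and $L$-Lipschitz, $B$ is maximally monotone with $Dom(B)\subset C$, $S:C\to C$ is non-expansive, and
$$F:=Fix(S)\cap(A+B)^{-1}(0)\ne\emptyset .$$

We fix $x_0\in H$ and $r>0$ with $rL<1$. We write $J=(I+rB)^{-1}$, $x^*=Proj_Fx_0$ and $R=\|x_0-x^*\|$. The Lipschitz continuous function
$$\operatorname{Res}(x)=\|x-SPx\|+\|x-J(x-rAPx)\|$$
vanishes exactly on $F$.

The classical methods for monotone Lipschitz mappings are those of Korpelevich [2] and Tseng [3]. Nadezhkina and Takahashi [4] combined the former with a Mann step. Kutbi, Latif and Qin [5] did the same for the latter and allowed an error $e_n$ in the value $rAx_n$. With a constant step size, their iteration reads
$$y_n=J(x_n-rAx_n-e_n),\qquad x_{n+1}=\alpha_nx_n+(1-\alpha_n)SP(y_n-rAy_n+rAx_n+e_n).\tag{1}$$
Their Theorem 1 gives weak convergence to a point of $F$ if $A$ is also sequentially weakly continuous, $rL<1/\sqrt2$, $\alpha_n\in[a,b]\subset(0,1)$ and $\sum\|e_n\|<\infty$. Their Theorem 2 gives strong convergence of a projection variant when $e_n\to0$, but that variant uses the numbers $\|e_n\|$.

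Several other error conditions are known. Summable errors may be allowed in every evaluation of Tseng's method [6]. Relative errors were treated in [7] and, recently, for warped resolvents in [8]. An anchored proximal method converges when the errors are small compared with the anchoring weights [9]. Under uniformly bounded errors one obtains approximate solutions [10]; Le, Mordukhovich and Théra [11] prove this for a regularized Tseng method under a continuity condition on the inverse operator. Large random faults in contractive iterations were considered in [12].

The results in [5–11] restrict the error in every iteration. For (1), this cannot be avoided. If $H=C=\mathbb R$, $A=0$, $S=I$ and $B$ is the normal cone of $\{0\}$, then $x_{n+1}=\alpha_nx_n+(1-\alpha_n)e_n$, so $x_n\to0$ forces $e_n\to0$.

We adopt the following model. A method works in *rounds* $n=1,2,\dots$. In each round it requests values of $J$, $rAP$, $SP$ and $P$ at points of its choice. The *error* $\varepsilon_n$ of round $n$ is the largest distance between a returned value and the true one. The method is not told $\varepsilon_n$, and the returned values may be chosen by an adversary. Arithmetic and storage are reliable. The *upper density* of a set $D$ of rounds is $\limsup_n|D\cap[1,n]|/n$. A *gauge* is a non-increasing sequence $\{\delta_n\}\subset(0,1]$ tending to zero.

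Our main result, Theorem 2, gives strong convergence to $x^*$ under (H), for any prescribed gauge, as soon as $\{n:\varepsilon_n>\delta_n\}$ has upper density below $1/2$. One choice of gauge covers all $\ell^s$ errors, $s<\infty$, together with arbitrary errors on any set of upper density below $1/2$. Theorem 1 shows that, when the other rounds are exact, each arbitrary error costs only two rounds. Repeating each evaluation and taking a vote does not achieve this: a vote that is safe against $\theta n$ errors needs more than $2\theta n$ rounds, which leaves room for only $O(\log n)$ votes up to time $n$. Theorems 3 and 4 give matching limitations. To our knowledge, these results are new even for $A=0$ and $S=I$. The price is memory, since up to $O(n)$ vectors are stored during $n$ rounds.

The ingredients have the following origins. The step in Lemma 2 and its potential come from the analysis of anchored methods [13–16]. Its two extreme cases are the optimal Halpern step [13,14] and the composite form [18] of the fast extragradient step [17]. Backtracking after a failed test is used in noisy search [19], the pairing in Lemma 3 is that of the majority vote algorithm [20], and the selection rule in Lemma 4 goes back to [21]. Theorem 3 adapts the worst-case mapping of Park and Ryu [22], and Theorem 4(ii) is in the spirit of Bakushinskii's veto [23]. Our starting observation is that the potential of an anchored method can be tested at the current point alone, and that it does not increase whatever the origin of that point.

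We need four lemmas. Fix $\mu\ge0$, with $\mu=0$ allowed only if $S=I$. For $t\ge0$, put
$$E_tx=rAPx+\mu(Px-SPx)+t(Px-x_0),\qquad G_t=E_t+rB .$$
The mapping $E_t$ is $(rL+2\mu+t)$-Lipschitz on $H$. Since $Dom(B)\subset C$, the mapping $G_0$ is monotone and $G_t=G_0+t(I-x_0)$.

**Lemma 1.** *Assume (H).*

*(i) If $w\in G_0y$ and $x\in F$, then*
$$\frac\mu2\|y-Sy\|^2\le\langle w,y-x\rangle,$$
$$\|y-J(y-rAy)\|\le r\operatorname{dist}(0,(A+B)y)\le\|w\|+\mu\|y-Sy\| .$$

*(ii) $G_0$ is maximally monotone and $G_0^{-1}(0)=F$. For $t>0$, $G_t$ has a unique zero $\bar x_t$. It satisfies $\|\bar x_t-x_0\|\le R$, and $\bar x_t\to x^*$ as $t\downarrow0$.*

**Proof.** The vector $w'=w-\mu(y-Sy)$ lies in $r(A+B)y$, so $\langle w',y-x\rangle\ge0$. The inequality $\|Sy-x\|\le\|y-x\|$ gives $\langle y-Sy,y-x\rangle\ge\frac12\|y-Sy\|^2$. Moreover, $y=J(y-rAy+u)$ for every $u\in r(A+B)y$. These facts prove (i), and hence $G_0^{-1}(0)=F$.

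For small $s>0$ and any $z\in H$, the mapping $x\mapsto(I+srB)^{-1}(z-sE_0x)$ is a strict contraction. Thus $I+sG_0$ is onto and $G_0$ is maximal. The remaining claims are the standard properties of the curve $\bar x_t=(I+t^{-1}G_0)^{-1}x_0$; see [1] (Chapter 23). $\square$

Now fix an anchor $v\in H$ and a number $\rho$ with $rL+2\mu+t\le\rho\le1$, and let $c=1/(1+\rho)$. For $q\in H$, put
$$y(q)=Jq,\qquad w(q)=q-Jq+E_tJq\in G_t\,y(q).$$
For integers $k\ge0$, define
$$V_k(y,w)=ck^2\|w\|^2+k\langle w,y-v\rangle,\qquad V_k(q)=V_k(y(q),w(q)).$$

**Lemma 2.** *Let $q\in H$ be arbitrary, let $y=y(q)$ and $w=w(q)$, and put*
$$z=\frac{v+k(y-2cw)}{k+1},\qquad q'=z+\frac{k}{k+1}\,w-E_tz .\tag{2}$$
*Then $V_{k+1}(q')\le V_k(q)$.*

**Proof.** Write $y'=y(q')$, $w'=w(q')$, $s=2c-1=(1-\rho)/(1+\rho)$ and
$$W=kw,\qquad W'=(k+1)w',\qquad \Gamma=(k+1)(q'-y'+E_tz).$$
By (2), $(k+1)(y'-z)=W-\Gamma$. Therefore
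$$\|W'-\Gamma\|=(k+1)\|E_ty'-E_tz\|\le\rho\|W-\Gamma\|$$
and
$$(k+1)(y'-v)-k(y-v)=-sW-\Gamma .$$
Taking the inner product of the last identity with $W'-W$ and expanding gives
$$(k+1)\langle w',y'-v\rangle-k\langle w,y-v\rangle+k(k+1)\langle w'-w,y'-y\rangle=-\langle W'-W,sW+\Gamma\rangle .$$
Since $G_t$ is monotone and $c=(1+s)/2$, it follows that
$$\begin{aligned}
V_{k+1}(q')-V_k(q)&\le c(\|W'\|^2-\|W\|^2)-\langle W'-W,sW+\Gamma\rangle\\
&=\tfrac s2\|W'-W\|^2+\tfrac12\|W'-\Gamma\|^2-\tfrac12\|W-\Gamma\|^2\\
&\le\tfrac12\big(s(1+\rho)^2+\rho^2-1\big)\|W-\Gamma\|^2=0 .\qquad\square
\end{aligned}$$

Next, consider a stack that initially holds one permanent entry, numbered $0$. A *run* consists of $\ell$ rounds, each of which either adds an entry on top or deletes the top entry. Every round is labelled *good* or *bad*. Fix $N\ge1$. If the final entries are numbered $0,\dots,h$, the *weight* of the run is $\omega=\max\{h-N,0\}$. The run is *sound* if some final entry with a number above $N$ was added in a good round.

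**Lemma 3.** *Suppose that at most $m$ rounds are bad, and that no entry added in a good round is deleted in a good round. Then $\ell-2m-N\le\omega$ if the run is sound, and $\ell-2m-N\le-\omega$ if it is not.*

**Proof.** Count $+1$ for each good round and $-1$ for each bad one. The total is at least $\ell-2m$. Pair each deletion with the round that added the deleted entry. Every pair contributes at most $0$. The unpaired rounds are those that added the final entries $1,\dots,h$. The entries up to number $N$ contribute at most $N$. The other $\omega$ entries contribute at most $\omega$, and exactly $-\omega$ if the run is not sound. $\square$

Given finitely many points $p_i$ with positive weights, let $a_i$ be the least radius for which the closed ball around $p_i$ carries more than half of the total weight. A point $p_i$ with minimal $a_i$ is called a *median*.

**Lemma 4.** *If the points within distance $a$ of some $x\in H$ carry more than half of the weight, then every median is within distance $3a$ of $x$.*

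**Proof.** Each of these points has $a_i\le2a$. So the ball of radius $2a$ around a median carries more than half of the weight, and it must contain one of them. $\square$

## 2. Main Results

Our algorithms are built from the following procedure. A hat marks a quantity computed from returned, possibly erroneous, values.

**Procedure $\mathcal R(v,t,\rho,N,\ell,\tau)$.** Keep a stack $q_0,\dots,q_h$, starting with $h=0$ and $q_0=v$. Perform the following round $\ell$ times.

1. Put $k=\min\{h,N\}$. Compute $\hat y=\hat Jq_h$ and $\hat w=q_h-\hat y+\hat E_t\hat y$.
2. Test whether $V_k(\hat y,\hat w)\le h\sqrt\tau$. If $h>N$, require also that $\|\hat y-p\|\le2h\tau$.
3. If the test fails, delete $q_h$.
4. If it succeeds and $h<N$, add the entry $q_{h+1}=\hat z+\frac k{k+1}\hat w-\hat E_t\hat z$, where $\hat z=\frac{v+k(\hat y-2c\hat w)}{k+1}$.
5. If it succeeds and $h\ge N$, add the entry $q_{h+1}=q_h$. If $h=N$, also set $p=\hat y$.

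Here $h$ always denotes the height at the beginning of the round. At the end, return the weight $\omega$ and, if $\omega>0$, the point $p$.

The test always succeeds at $h=0$, because $V_0=0$. While the entry $q_{N+1}$ stays on the stack, neither $q_N$ nor $p$ changes. A round uses one value of $J$ and at most two values of each of $rAP$, $SP$ and $P$.

**Theorem 1.** *Assume (H), and let $\rho=rL+2\mu\le1$. Let $n\ge2m+2$ and $N=n-2m-1$. Run $\mathcal R(x_0,0,\rho,N,n,0)$, and suppose that all but at most $m$ rounds are exact. Then, whatever the errors in the other rounds, the procedure returns a point $p$, and there is $w\in G_0p$ with*
$$\|w\|\le\frac{(1+\rho)R}{N},\qquad\langle w,p-x^*\rangle\le\frac{(1+\rho)R^2}{4N}.\tag{3}$$
*If $\mu>0$, then*
$$\|p-Sp\|\le\frac R{\sqrt{\mu N}},\qquad r\operatorname{dist}(0,(A+B)p)\le\frac{2R}N+R\sqrt{\frac\mu N}.$$
*If $S=I$ and $\mu=0$, then $\operatorname{dist}(0,(A+B)p)\le(L+1/r)R/N$.*

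**Proof.** Call the exact rounds good. Suppose that a good round adds $q_{h+1}$. If $h<N$, Lemma 2 gives $V_{h+1}(q_{h+1})\le V_h(q_h)\le0$. If $h\ge N$, then $V_N(q_{h+1})\le0$ and $p=Jq_{h+1}$. In both cases the new entry passes every later exact test, so Lemma 3 applies.

Since $n-2m-N=1>0$, the run is sound. Hence, at the end, $V_N(q_N)\le0$ and $p=Jq_N$. With $w=w(q_N)$, we get
$$cN\|w\|^2+\langle w,p-x^*\rangle\le\langle w,x_0-x^*\rangle\le R\|w\| .$$
The inner product on the left is non-negative, so $\|w\|\le R/(cN)$. Also, $R\|w\|-cN\|w\|^2\le R^2/(4cN)$. This proves (3), and the other estimates follow from Lemma 1(i). $\square$

We turn to an infinite sequence of rounds, none of which needs to be exact. Fix a gauge $\{\delta_n\}$ and put $\mu=(1-rL)/3$. Divide the rounds into epochs $j=1,2,\dots$, whose lengths $\Lambda_j$ are powers of two. Let $n_0=0$ and $n_j=\Lambda_1+\dots+\Lambda_j$. Let $\ell_j$ be the largest power of two with
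$$\ell_j\le\Lambda_j\quad\text{and}\quad\delta_{n_{j-1}+1}\le\ell_j^{-3}.$$
We use one of two schedules:

- **(a)** $\Lambda_j=2^{j^2}$, $N_j=\lceil\sqrt{\ell_j}\,\rceil$ and $\theta^*=\frac12$;
- **(b)** $\Lambda_j=K^j$, $N_j=\lceil\ell_j/K\rceil$ and $\theta^*=\frac12(1-\frac1K)^2$, where $K\ge2$ is a power of two.

In both cases, $\ell_j\to\infty$, $N_j\to\infty$ and
$$\frac{\Lambda_j}{n_j}\Big(1-\frac{N_j}{\ell_j}\Big)\to2\theta^* .\tag{4}$$

**Algorithm 1.** Let $u_0=x_0$. In epoch $j$, proceed as follows.

1. Let $v_j$ be the projection of $u_{j-1}$ onto the closed ball with centre $x_0$ and radius $\ell_j^{1/4}$. Put $t_j=\min\{\mu,12/N_j\}$.
2. Run $\mathcal R(v_j,t_j,1,N_j,\ell_j,\ell_j^{-3})$ afresh $\Lambda_j/\ell_j$ times.
3. Let $u_j$ be a median of the returned points, taken with their weights. If no point is returned, let $u_j=v_j$.

The output after round $n$ is $x_n=u_j$, where $n_j\le n<n_{j+1}$.

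**Theorem 2.** *Assume (H), and let $\{x_n\}$ be generated by Algorithm 1. If $\{n:\varepsilon_n>\delta_n\}$ has upper density less than $\theta^*$, then $\{x_n\}$ converges strongly to $Proj_Fx_0$.*

*If, in addition, schedule (b) is used and $\delta_n=o(n^{-3})$, then $\operatorname{Res}(x_n)=o(n^{-1/2})$, and $\operatorname{Res}(x_n)=O(n^{-1})$ when $S=I$.*

**Proof.** Call round $n$ good if $\varepsilon_n\le\delta_n$.

*Step 1: stability of the test.* Consider one run in epoch $j$. Drop the index $j$, and put $\tau=\ell^{-3}$ and $D=\|v-\bar x_t\|$. We take $j$ so large that $t=12/N\ge1/\ell$ and $R\le\ell^{1/4}$. Then $D\le2\ell^{1/4}$. Note that $c=1/2$.

Let $1\le k\le\ell$ and $w\in G_ty$, and let $\|\tilde y-y\|\le36\tau$ and $\|\tilde w-w\|\le36\tau$. We claim that, for $\ell$ above an absolute constant,
$$\min\{V_k(y,w),V_k(\tilde y,\tilde w)\}\le1\quad\Longrightarrow\quad|V_k(\tilde y,\tilde w)-V_k(y,w)|\le\tfrac13\sqrt\tau .\tag{5}$$
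Put $X=k\|w\|$. From $\langle w,y-\bar x_t\rangle\ge t\|y-\bar x_t\|^2$ we obtain
$$\|y-\bar x_t\|\le\|w\|/t,\qquad V_k(y,w)\ge\tfrac12X^2-DX .\tag{6}$$
In particular, $k\|y-v\|\le\ell(X+D)$. With $\Delta y=\tilde y-y$ and $\Delta w=\tilde w-w$, the difference in (5) equals
$$k^2\langle w,\Delta w\rangle+\tfrac12k^2\|\Delta w\|^2+k\langle\Delta w,y-v\rangle+k\langle w,\Delta y\rangle+k\langle\Delta w,\Delta y\rangle .$$
Its modulus is at most $M\ell^{-2}(X+D+1)$ for an absolute constant $M$. Under the hypothesis of (5), inequality (6) thus gives
$$\tfrac12X^2-DX\le1+M\ell^{-2}(X+D+1).$$
Hence $X=O(\ell^{1/4})$, and the difference is $O(\ell^{-7/4})$, with absolute constants. Since $\sqrt\tau=\ell^{-3/2}$, this proves (5).

*Step 2: Lemma 3 applies.* In a good round, $J$ is returned with error at most $\tau$, and $E_t$ with error at most $(1+2\mu+t)\tau\le2\tau$. As $E_t$ is non-expansive,
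$$\|\hat y-y(q_h)\|\le\tau,\qquad\|\hat w-w(q_h)\|\le4\tau .$$
Suppose that this round adds an entry. We have $h\le\ell-1$, so the test and (5) yield
$$V_k(q_h)\le(h+\tfrac13)\sqrt\tau\le\ell^{-1/2}.\tag{7}$$
For $h=0$, this is trivial.

Let $h<N$, and let $q'$ be obtained from $q_h$ by the exact step (2). Then $\|\hat z-z\|\le5\tau$ and $\|q_{h+1}-q'\|\le16\tau$. The mappings $y(\cdot)$ and $w(\cdot)$ are Lipschitz with constants $1$ and $2$. Thus any later good round that tests this entry computes vectors within $17\tau$ of $y(q')$ and within $36\tau$ of $w(q')$. By Lemma 2, (7) and (5), the tested value is at most $(h+\frac23)\sqrt\tau$. So the test succeeds.

Let $h\ge N$, so that $q_{h+1}=q_h$. By (7) and (5), any later good round that tests this entry again finds a value at most $(h+\frac23)\sqrt\tau$. Its approximation of $Jq_h$ is within $2\tau$ of the present one, and hence within $2(h+1)\tau$ of $p$. This test also succeeds.

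Therefore the hypothesis of Lemma 3 holds.

*Step 3: sound runs.* In a sound run, some good round with $h\ge N$ accepted the final $q_N$ and had $\|\hat y-p\|\le 2h\tau$ for the final $p$. Put $y=y(q_N)$ and $w=w(q_N)$. By (6) and (7),
$$\|p-y\|\le2\ell^{-2},\qquad N\|w\|\le2D+2\ell^{-1/4}.\tag{8}$$
Since $tN=12$, the first inequality in (6) gives
$$\|p-\bar x_t\|\le\tfrac16D+3\ell^{-1/4}.\tag{9}$$

*Step 4: convergence.* Let $m_j$ be the number of bad rounds among the first $n_j$. Summing Lemma 3 over the runs of epoch $j$, we find
$$\sum_{\text{sound}}\omega-\sum_{\text{not sound}}\omega\ \ge\ \Lambda_j\Big(1-\frac{N_j}{\ell_j}\Big)-2m_j .$$
By (4) and the density assumption, the right side is positive for large $j$. Put $d_j=\|u_j-\bar x_{t_j}\|$ and $D_j=\|v_j-\bar x_{t_j}\|$. Lemma 4 and (9) give
$$d_j\le\tfrac12D_j+9\ell_j^{-1/4}.$$
The ball used to define $v_j$ contains $\bar x_{t_j}$, so
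$$D_j\le d_{j-1}+\|\bar x_{t_{j-1}}-\bar x_{t_j}\| .$$
By Lemma 1(ii), $\bar x_{t_j}\to x^*$. Thus $d_j\le\frac12d_{j-1}+o(1)$. It follows that $d_j\to0$, $D_j\to0$ and $x_n\to x^*$.

*Step 5: rates.* Under the additional assumptions, $\ell_j=\Lambda_j$ for large $j$. Epoch $j$ then consists of one sound run, and $u_j$ is the point it returns. Let $y_j,w_j$ be as in (8). Then $y_j\to x^*$, and
$$w_j^0:=w_j-t_j(y_j-x_0)\in G_0y_j,\qquad\|w_j^0\|\le\frac{12R+o(1)}{N_j}.$$
Lemma 1(i) gives
$$\|y_j-Sy_j\|^2\le\frac2\mu\|w_j^0\|\,\|y_j-x^*\|=o(N_j^{-1}),\qquad\operatorname{Res}(y_j)\le\|w_j^0\|+(1+\mu)\|y_j-Sy_j\| .$$
Finally, $\|u_j-y_j\|\le2\ell_j^{-2}$ and $n_{j+1}\le2K^2N_j$. Both rates follow. $\square$

The next statement contains the summable errors of [5] (Theorem 1) as the case $D=\emptyset$, $s=1$.

**Corollary 1.** *Assume (H), and use Algorithm 1 with schedule (a) and $\delta_n=1/\ln(n+2)$. Suppose that $\sum_{n\notin D}\varepsilon_n^s<\infty$ for some $s\in(0,\infty)$ and some set $D$ of upper density less than $1/2$. Then $x_n\to Proj_Fx_0$ strongly. Neither $s$ nor $D$ needs to be known.*

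**Proof.** The number of $i\le n$ outside $D$ with $\varepsilon_i>\delta_i$ is at most $\delta_n^{-s}\sum_{i\notin D}\varepsilon_i^s=o(n)$. $\square$

We now show that the orders in Theorem 1, including the loss of two rounds per error, are optimal.

**Theorem 3.** *Let $H=C$ be infinite-dimensional, $x_0=0$, $R_0>0$ and $k=\max\{n-2m,0\}$. Consider a deterministic method that outputs a point $x$ after $n$ rounds, each using at most one value of $J$, two values of $A$ and two values of $S$. In each of the following cases there are a problem satisfying (H) with $R\le R_0$, and returned values that are exact in all but at most $m$ rounds, for which the stated bound holds:*

*(i) $A=0$, $S=I$ and $\|x-Jx\|\ge R_0/(k+1)$;*

*(ii) $B=0$, $S=I$ and $\|Ax\|\ge LR_0/(2k+1)$;*

*(iii) $A=0$ and $\operatorname{Res}(x)\ge R_0/\sqrt{3k+1}$.*

**Proof.** Let $d=k+1$, $2k+1$ or $3k+1$, respectively, and let $a=R_0/\sqrt d$. For orthonormal vectors $f_1,\dots,f_d$, define
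$$Uz=\sum_{i<d}\langle z,f_i\rangle f_{i+1}+(2a-\langle z,f_d\rangle)f_1,\qquad U'z=\sum_{i<d}\langle z,f_i\rangle f_{i+1}+\langle z,f_d\rangle f_1 .$$
Both mappings are non-expansive and fix $a\sum_if_i$, a point of norm $R_0$. In (i) and (iii), choose $B$ with $J=(I+U)/2$. In (iii), also take $S=U'$. In (ii), take $A=\frac L2(I-U)$.

The first $k$ rounds request at most $d-1$ values of $U$ or $U'$. When the $i$-th such request $z_i$ is made, choose a unit vector $f_i$ orthogonal to $z_1,\dots,z_i$ and to $f_1,\dots,f_{i-1}$. After round $k$, complete the orthonormal family with vectors orthogonal to all these requests. Then
$$U'z_i=\sum_{l<i}\langle z_i,f_l\rangle f_{l+1},\qquad Uz_i=U'z_i+2af_1 .$$
So the exact answers can be given when they are requested, and they do not involve $f_d$. They are therefore also exact for the second problem obtained by replacing $f_d$ with $-f_d$.

Split the remaining $n-k\le2m$ rounds into two groups of at most $m$ rounds. Answer one group according to the first problem, and the other according to the second. For either problem, at most $m$ rounds are inexact. The output $x$ is the same for both, so we may choose the sign of $f_d$ to have $\langle x,f_d\rangle\le0$. Then
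$$\sum_{i=1}^d\langle x-Ux,f_i\rangle=2\langle x,f_d\rangle-2a\le-2a .$$
Hence $\|x-Ux\|\ge2a/\sqrt d=2R_0/d$, which proves (i) and (ii). In case (iii),
$$2\operatorname{Res}(x)\ge\|x-Ux\|+\|x-U'x\|\ge\|Ux-U'x\|=2(a-\langle x,f_d\rangle)\ge2a .\qquad\square$$

The error condition of Theorem 2 is sharp as well. Let $H=\ell^2$, $x_0=0$ and $L>0$. Consider deterministic methods that may request any finite number of values per round and that output a point after each round. Such a method *tolerates* a non-negative sequence $\{\eta_n\}$ if, for every problem satisfying (H) and all returned values with $\varepsilon_n\le\eta_n$, its outputs converge weakly to a point of $F$.

**Theorem 4.** *(i) No such method converges weakly to a solution for all problems and all errors that vanish outside a set of density $1/2$.*

*(ii) Let $\mathcal E$ be a set of non-negative sequences that is invariant under permutations and contains all finitely supported ones. Suppose that some method tolerates every member of $\mathcal E$. Then there is a gauge such that $\{n:\eta_n>\delta_n\}$ has density zero for every $\eta\in\mathcal E$. Consequently, Algorithm 1 with this gauge tolerates every member of $\mathcal E$, with strong convergence. Moreover, no method tolerates all null sequences.*

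**Proof.** Take $C=H$, $S=I$ and $B=0$. Let $\{f_i\}_{i\ge1}$ be the standard basis. Define the linear mapping $A_0$ by $A_0f_i=Li^{-2}f_i$, and put $A_kx=A_0(x-kf_k)$ for $k\ge1$. The only zero of $A_0$ is $0$, and the only zero of $A_k$ is $kf_k$. For all $x$, we have $\|rA_kx-rA_0x\|=\nu_k:=rL/k$.

(i) Answer according to $A_0$ in odd rounds and according to $A_1$ in even rounds. The outputs would have to converge weakly to both $0$ and $f_1$.

(ii) We construct integers $0=M_0<M_1<\cdots$ and blocks of rounds $I_k=(M_{k-1},M_k]$. Suppose that $M_{k-1}$ is defined, and let $\sigma\subset\{1,\dots,k-1\}$. For $i<k$, answer on $I_i$ according to $A_i$ if $i\in\sigma$, and according to $A_0$ otherwise. After round $M_{k-1}$, answer according to $A_k$ forever. Relative to $A_k$, the errors are finitely supported. So some output after round $M_{k-1}$ has norm at least $k/2$. Choose $M_k$ so that this happens by round $M_k$ for each of the finitely many $\sigma$.

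No $\eta\in\mathcal E$ satisfies $\min_{n\in I_k}\eta_n\ge\nu_k$ for infinitely many $k$. Otherwise, we could answer according to $A_k$ on those blocks and according to $A_0$ elsewhere. The errors relative to $A_0$ would be bounded by $\eta$, and the outputs would be unbounded.

We claim that every $\eta\in\mathcal E$ satisfies
$$|\{n:\eta_n\ge\nu_k\}|<M_k\quad\text{for all large }k.\tag{10}$$
If not, choose an infinite set $Q$ of indices $k$ violating this inequality, such that $Q$ has infinite complement. Rearrange $\eta$ block by block. For $k\in Q$, fill $I_k$ with unused terms that are at least $\nu_k$. This is possible because only $M_{k-1}$ terms have been used. For $k\notin Q$, fill $I_k$ with the unused terms of smallest index. The result is a permutation of $\eta$ that contradicts the preceding paragraph.

Put $\delta_n=\nu_k$ for $kM_k\le n<(k+1)M_{k+1}$, and $\delta_n=1$ for $n<M_1$. This is a gauge. For $n$ in the $k$-th range and $k$ large, (10) gives
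$$|\{i\le n:\eta_i>\delta_i\}|<M_k\le n/k .$$
This proves the density statement, and Theorem 2 applies. Finally, $\{2\delta_n\}$ is a null sequence outside $\mathcal E$, so $\mathcal E$ cannot be the set of all null sequences. $\square$

## 3. Applications

We apply the results to fixed points, variational inequalities, convex minimization and equilibrium problems.

For a single non-expansive mapping, the upper and lower bounds meet. The case $m=0$ of the next theorem is due to [13,14,22].

**Theorem 5.** *Let $H$ be infinite-dimensional and $n\ge2m$. Consider non-expansive mappings $U:H\to H$ with a fixed point within distance $R_0$ of $x_0$. Among deterministic methods that use $n$ values of $U$, of which at most $m$ are arbitrarily wrong, the least worst-case value of $\|x-Ux\|$ at the output $x$ is exactly*
$$\frac{2R_0}{n-2m+1}.$$

**Proof.** Put $J=(I+U)/2$. After a translation, the lower bound is Theorem 3(i).

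For the upper bound, take $C=H$, $A=0$, $S=I$ and $L=\mu=0$, so that $E_0=0$ needs no evaluation. Apply Theorem 1 with $n+2$ rounds, so that $N=n-2m+1$. The first round adds $q_1=x_0$ whatever $\hat y$ is. It therefore needs no evaluation and counts as exact. Perform the next $n$ rounds, and output $x=q_N$.

If a last, exact round were performed, the final height would exceed $N$. So $q_N$ is already on the stack and is not changed by that round. The proof of Theorem 1 now gives $\|x-Ux\|=2\|w(q_N)\|\le2R_0/N$. $\square$

Let $VI(C,A)$ be the set of $x\in C$ with $\langle Ax,y-x\rangle\ge0$ for all $y\in C$. If $B$ is the normal cone mapping of $C$, then $J=P$ and $(A+B)^{-1}(0)=VI(C,A)$. Theorem 2 takes the following form.

**Theorem 6.** *Let $A:C\to H$ be monotone and $L$-Lipschitz, let $S:C\to C$ be non-expansive, and let $\Omega=Fix(S)\cap VI(C,A)$ be non-empty. Use Algorithm 1 with $J=P$, $rL<1$ and schedule (a). If $\{n:\varepsilon_n>\delta_n\}$ has upper density less than $1/2$, then $x_n\to Proj_\Omega x_0$ strongly.*

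Next, let $f:H\to(-\infty,\infty]$ be proper, convex and lower semicontinuous, with a minimizer. Take $C=H$, $A=0$, $L=0$, $S=I$ and $B=\partial f$. Then $J$ is the proximity mapping of $rf$.

**Theorem 7.** *In this setting, Algorithm 1 converges strongly to the minimizer nearest to $x_0$ under the error condition of Theorem 2. If at most $m$ of $n\ge2m+2$ rounds are inexact, the point $p$ of Theorem 1, with $\mu=0$, satisfies*
$$f(p)-\min f\le\frac{R^2}{4r(n-2m-1)}.$$

**Proof.** The first claim is Theorem 2. In (3), we have $\rho=0$ and $w\in r\partial f(p)$. Hence $r(f(p)-f(x^*))\le\langle w,p-x^*\rangle\le R^2/(4N)$. $\square$

Finally, let $\Phi:C\times C\to\mathbb R$ satisfy $\Phi(x,x)=0$ and $\Phi(x,y)+\Phi(y,x)\le0$. Assume that each $\Phi(x,\cdot)$ is convex and lower semicontinuous, and that $\limsup_{s\downarrow0}\Phi(sz+(1-s)x,y)\le\Phi(x,y)$ for all $x,y,z\in C$. Put
$$EP(\Phi)=\{x\in C:\Phi(x,y)\ge0\ \text{for all }y\in C\}.$$
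By [24], $EP(\Phi)$ is the zero set of a maximally monotone mapping with domain in $C$. Its resolvent $T_r$ sends $x$ to the unique $z\in C$ such that $r\Phi(z,y)+\langle y-z,z-x\rangle\ge0$ for all $y\in C$. Theorem 2 with $A=0$ gives our last result.

**Theorem 8.** *Let $\Phi$ be as above, let $S:C\to C$ be non-expansive, and let $\Omega=Fix(S)\cap EP(\Phi)$ be non-empty. Use Algorithm 1 with $A=0$, $L=0$, $J=T_r$ and schedule (a). If $\{n:\varepsilon_n>\delta_n\}$ has upper density less than $1/2$, then $x_n\to Proj_\Omega x_0$ strongly.*
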